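# Noise, Nonlinearity and Memory in Linear Dynamic Approximation

Claude

*Autonomous unpublished manuscript*

A function within $N$ of a linear functional on $\mathbb R^d$ is to be predicted for $T$ steps from noisy values, at points chosen by an adversary. The points, the functional and the values are bounded by 1. We show that memory and a number of errors above $\Lambda N$ which are both polynomial in $d$, $1/N$ and $\log T$ can be secured exactly when $\Lambda$ is at least of order $\sqrt d$. A constant $\Lambda$ suffices if either the noise or the bound on memory is removed. For $40\le\Lambda\le\sqrt d$ the cost is exponential in $d/\Lambda^2$, up to polynomial factors and a factor $\log\Lambda$ in the exponent. Below this threshold deterministic algorithms fail persistently. For $N=1/(8\Lambda)$, an adaptive adversary forces any such algorithm with $M\ge\log_2 4T$ bits to err by more than $\Lambda N$ in a fraction $c/(\Lambda M^2\log^2T)$ of the steps.

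## 1. Introduction

A method of approximation is judged by its Lebesgue constant, that is, by the ratio of its error to the error $N$ of the best uniform approximation. Mycielski [14] posed the dynamic form of this problem, in which points arrive one at a time and each value must be predicted before it is seen. His Theorem 4.1 gives a very good answer when the values are exact. For unit vectors, an algorithm which stores one vector makes at most $1/(3N^2)$ errors larger than $3N$, whatever the dimension and the order of the points.

Small storage was essential to him, since he proposed such algorithms as a model of motor learning. In his Comment 4.2.9 he also considers noisy values and suggests averaging the noise out by small steps. One would like a single algorithm which stores little, tolerates noise, and keeps all but a few errors within a constant multiple of $N$.

We prove that there is none, and we find what can be had instead. Suppose that the data are bounded by 1, that computation is free, and that $M$ bits are kept from one step to the next. Ignore factors polynomial in $d$, $1/N$ and $\log T$. Then:

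* All but about $1+T/M$ errors can be kept below $8N$ (Theorem 3.3).
* For $40\le\Lambda\le\sqrt d$, the factor $\Lambda$ can be secured with memory and number of exceptions both at most $\exp(Cd\Lambda^{-2}\log\Lambda)$ (Theorem 4.1).
* If $N=1/(8\Lambda)$ and $M$ is below $\exp(cd/\Lambda^2)$, an adaptive adversary forces every deterministic algorithm to make about $T/M^2$ errors above $\Lambda N$. This is our main Theorem 5.1.
* For the same $N$, a probabilistic algorithm makes at least about $\min\{\sqrt{T/M},\ \exp(cd/\Lambda^2)/M\}$ such errors, even if the points come in a fixed cyclic order (Theorem 6.1).

A factor growing with $d$ is familiar in this subject under the name of misspecification amplification [3, 8, 19]. The factor $\sqrt d$ is known to be unavoidable in bandit problems [7, 9], where the learner may never observe the point at which it is wrong. The Lebesgue constant of least squares is studied in [13]. In our problem every error is followed by an observation at the same point, and there is no statistical obstacle to a constant factor. For independent samples this was shown by Amortila, Cao and Krishnamurthy [3], who asked what computational difficulties stand in the way. Our theorems give an unconditional answer as regards memory.

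Earlier memory bounds for linear regression, such as [6, 18], concern memory of order at most $d^2$. The lower bounds closest to ours are those for finding a biased coordinate [17] or a repeated element [12] in a stream. They correspond to about $\sqrt T$ errors, and Theorem 6.1 is a direct adaptation of [17]. The nearly linear bound of Theorem 5.1 requires a different argument, which seems to be new.

## 2. Notation

Integers $d\ge1$, $T\ge2$ and a number $0<N\le1/8$ are given and known to the algorithm.

Nature first chooses $a^*$ in the unit ball of $\mathbb R^d$. At each time $t=1,\dots,T$, knowing the past, it chooses $\varphi_t$ in the unit ball and a distribution on $[-1,1]$ whose mean $g_t$ satisfies
$$|g_t-\langle\varphi_t,a^*\rangle|\le N. \tag{1}$$
The algorithm sees $\varphi_t$ and makes a prediction $p_t$. It then sees a value $y_t$ drawn from this distribution. The *error* is $e_t=g_t-p_t$.

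A *deterministic algorithm with $M$ bits* has at most $2^M$ states and an initial state $s_0$. Here $M\ge1$. The prediction $p_t$ is any function of $(t,s_{t-1},\varphi_t)$, and the state $s_t$ is any function of $(t,s_{t-1},\varphi_t,y_t)$.

A *probabilistic algorithm with $M$ bits* is a random choice of such an algorithm, hidden from nature.

$K(\alpha)$ is the supremum, over all strategies of nature, of the expected number of $t$ with $|e_t|>\alpha$.

$C$ and $c$ are positive absolute constants. $P$ denotes a quantity bounded by a fixed polynomial in $d$, $1/N$ and $\log T$.

$\nu(d,N)$ is the largest number of unit vectors in $\mathbb R^d$ whose pairwise inner products are at most $N/2$ in absolute value. We need two standard estimates:
$$\nu(d,N)\ge\lfloor \exp(N^2d/16)\rfloor, \tag{2}$$
$$\nu(d,4r/\sqrt d)\ge(d/4)^r\qquad\text{for integers } 1\le r\le\sqrt d/32 . \tag{3}$$

For (2), choose the coordinates $\pm d^{-1/2}$ at random and apply Hoeffding's inequality.

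For (3), take a prime $q\in(d/4,d/2]$. Consider the vectors $q^{-1/2}(e^{2\pi iF(x)/q})_{x\in\mathbb F_q}$ in $\mathbb C^q=\mathbb R^{2q}$, where $\deg F\le r$ and $F(0)=0$. Weil's theorem [10, Theorem 5.38] states that $|\sum_xe^{2\pi iF(x)/q}|\le(\deg F-1)\sqrt q$ for $0<\deg F<q$, and (3) follows.

## 3. How to Learn from Noisy Values

We first make everything finite. Let $\mathcal N$ be an $N/3$-net of the unit ball, contained in it, with $|\mathcal N|\le(7/N)^d$. Let $\psi_t$ and $a^\circ$ be points of $\mathcal N$ nearest to $\varphi_t$ and $a^*$. Let $z_t$ be $y_t$ rounded toward 0 to a multiple of $N/3$. The pair $(\psi_t,z_t)$ is called an *example*. It occupies $P$ bits. By (1),
$$|g_t-\langle\psi_t,a^\circ\rangle|\le2N,\qquad |\bar z_t-\langle\psi_t,a^\circ\rangle|\le2N, \tag{4}$$
where $\bar z_t$ is the conditional mean of $z_t$.

As in [3], two hypotheses will be compared only where they differ substantially. An example $(\psi,z)$ *separates* $a,b\in\mathcal N$ if $|\langle\psi,b-a\rangle|\ge6N$. Its *vote* is then
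$$\operatorname{sgn}\langle\psi,b-a\rangle\,\bigl(z-\tfrac12\langle\psi,a+b\rangle\bigr)\in[-2,2].$$
Otherwise its vote is 0. For a collection of examples let $S(a,b)$ be the sum of the votes and $W(a,b)$ the number of separating examples. Notice that $S(a,b)=-S(b,a)$. Put $Q=N^{-1}\log(T|\mathcal N|)$.

**3.1. LEMMA.** *Let examples be collected by any rule which decides about the $t$th example before seeing $y_t$. With probability at least $1-1/T$, at all times and for all $a\in\mathcal N$,*
$$S(a,a^\circ)\ge\tfrac12N\,W(a,a^\circ)-Q. \tag{5}$$

*Proof.* By (4), the vote of an example separating $a$ and $a^\circ$ has conditional mean at least $3N-2N=N$. It ranges over an interval of length 2. By Hoeffding's lemma, $\exp(N^2W/2-NS)$ is a supermartingale. Hence it ever exceeds $e^{NQ}$ with probability at most $e^{-NQ}$. Sum over $a$. ∎

The failure of (5) adds at most 1 to the expected number of errors. So we shall assume (5) in the proofs of Theorems 3.3 and 4.1.

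The next lemma is the well known merge-and-reduce method (see [4]), with a relative error.

**3.2. LEMMA.** *Let $\mathcal F$ be a finite family of functions from examples to $[0,1]$, let $m\ge1$ be an integer, and let $0<\eta\le1$. Put $h=\lceil\log_2T\rceil$ and $\lambda=\log(4|\mathcal F|)$. One can maintain deterministically a weighted summary of at most $2m(h+1)$ examples with the following property. At all times, for each $f\in\mathcal F$, the sum $F$ of $f$ over past examples and its weighted sum $\hat F$ over the summary satisfy*
$$|\hat F-F|\le\eta F+\Delta,\qquad \Delta=T\lambda h^2/(m\eta).$$

*Proof.* Keep buffers of levels $l=0,\dots,h$, where the examples of level $l$ have weight $2^l$. New examples enter level 0. When a buffer contains $2m$ examples, pair them, promote one of each pair to the next level, and discard the other.

Let $s$ be the sum of $f$ over this buffer. A random choice in each pair and Hoeffding's inequality show that some choice works for all $f$ at once, in the sense that twice the sum over the promoted examples differs from $s$ by at most
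$$\sqrt{2\lambda s}\le\theta s+\lambda/(2\theta),\qquad\theta=\eta/(2h).$$
Use the first such choice.

Let $F_l$ be the weighted sum obtained when only the reductions of levels below $l$ are performed. Thus $F_0=F$ and $F_h=\hat F$. Level $l$ is reduced at most $T/(2^{l+1}m)$ times, so
$$|F_{l+1}-F_l|\le\theta F_l+T\lambda/(4m\theta).$$
Hence $|\hat F-F|\le((1+\theta)^h-1)(F+T\lambda/(4m\theta^2))$. Finally $(1+\theta)^h-1\le\eta$. ∎

We apply the lemma with $\eta=N/24$. For each pair $a,b$ we put two functions into $\mathcal F$: the indicator $\chi$ of separation, and $(\text{vote}+2\chi)/4$. The weighted sum $\hat S$ of the votes then differs from $S$ by at most $NW/4+6\Delta$. Put $Q'=Q+6\Delta$. We say that a summary *refutes* $a$ if $\hat S(a,b)>Q'$ for some $b$.

> $(A_1)$ Start with $U=\mathcal N$. Predict a median of the numbers $\langle\psi_t,a\rangle$, $a\in U$, and then update the summary. If it refutes at least a quarter of $U$, delete the refuted elements and keep a frozen copy of the summary. If $U$ becomes empty, predict 0 from then on.

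**3.3. THEOREM ON $(A_1)$.** *For every $m\ge1$, $(A_1)$ uses at most $Pm$ bits and secures*
$$K(8N)\le P\,(1+T/m).$$

*Proof.* There are at most $1+\log_{4/3}|\mathcal N|$ frozen copies, and they determine $U$. This bounds the memory. By (5),
$$\hat S(a,a^\circ)\ge\tfrac14N\,W(a,a^\circ)-Q'.$$
Hence $a^\circ$ is never refuted, while every $a$ with $W(a,a^\circ)>8Q'/N$ is refuted.

If $|e_t|>8N$ then, by (4), the $t$th example separates at least half of $U$ from $a^\circ$. After $E$ such errors with the same $U$, at least a quarter of $U$ has been separated from $a^\circ$ more than $E/4$ times. So $U$ changes after at most $32Q'/N+1$ such errors. ∎

**3.4. COMMENT.** With $m=T$ we get $K(8N)\le P$. Thus an algorithm with enough memory retains a constant factor in the presence of noise.

## 4. How to Learn from Few Stored Examples

Now we accept a larger factor and ask that both the memory and the number of large errors depend on $T$ only through $\log T$. Let $1\le k\le d$ be an integer and put
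$$D=\binom{d+k-1}{k}\le\Bigl(\frac{2ed}{k}\Bigr)^k,\qquad \rho=(6D)^{1/(2k)}\le6\sqrt{d/k}.$$
For a list $\Sigma$ of examples, let $B(\Sigma)$ be the convex hull of their vectors $\pm\psi$ and of the ball of radius $N$ about 0.

> $(A_2)$ Keep $J=\lfloor4Q/N\rfloor+1$ lists, initially empty. If $\psi_t\notin\rho B(\Sigma)$ for some list $\Sigma$, predict 0 and add the example to the first such list. Otherwise compute $S$ on the stored examples, take the first $a\in\mathcal N$ such that $S(a,b)\le Q$ for all $b$, and predict $\langle\psi_t,a\rangle$. If there is no such $a$, predict 0.

**4.1. THEOREM ON $(A_2)$.** *$(A_2)$ uses at most $PD$ bits and secures*
$$K\bigl(38\sqrt{d/k}\;N\bigr)\le PD.$$

*Proof.* Consider a time at which the example is not stored. By (5), $a^\circ$ satisfies the condition in $(A_2)$, and the chosen $a$ satisfies $W(a,a^\circ)\le4Q/N<J$. Hence some list $\Sigma$ contains no example separating $a$ and $a^\circ$. Then $|\langle x,a-a^\circ\rangle|\le6N$ on $B(\Sigma)$. By (4),
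$$|e_t|\le6\rho N+2N\le38\sqrt{d/k}\,N.$$

It remains to bound the length of a list. We work in the $D$-dimensional space of symmetric $k$-tensors. Let $\delta(\Sigma)$ be the largest determinant of a convex combination of $N^{2k}I$ and the operators $\psi^{\otimes k}(\psi^{\otimes k})^{\mathsf T}$ of the list. Then $N^{2kD}\le\delta(\Sigma)\le1$.

Let $G$ attain this maximum and let $\psi\notin\rho B(\Sigma)$. There is a vector $u$ with $\langle u,\psi\rangle>\rho$ and $|\langle u,x\rangle|\le1$ on $B(\Sigma)$. Thus $\langle Gu^{\otimes k},u^{\otimes k}\rangle\le1$. By the Cauchy–Schwarz inequality, $\xi=\psi^{\otimes k}$ satisfies
$$\langle G^{-1}\xi,\xi\rangle\ge\rho^{2k}=6D.$$
Therefore
$$\det\Bigl(\bigl(1-\tfrac1D\bigr)G+\tfrac1D\xi\xi^{\mathsf T}\Bigr)\ge6\bigl(1-\tfrac1D\bigr)^{D-1}\det G>2\det G.$$
Each addition doubles $\delta(\Sigma)$. So a list has at most $2kD\log_2(1/N)$ members. ∎

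**4.2. COMMENTS.** 1. The use of tensor powers is taken from Barvinok's approximation of convex bodies by polytopes [5]. Determinant arguments for convex hulls in a stream appear in [20].

2. Both algorithms search through $\mathcal N$. We claim nothing about their running time.

## 5. What a Small Memory Cannot Learn

In the next theorem the errors have size $1/8$, although by (2) and (3) the nonlinearity $N$ may be as small as a multiple of $d^{-1/2}$.

**5.1. THEOREM.** *There is an absolute constant $C$ with the following property. Let $M\ge\log_24T$ and let $n$ be an integer such that*
$$C\,\frac{(M\log T)^2}{N}\le n\le\nu(d,N). \tag{6}$$
*Then every deterministic algorithm with $M$ bits has $K(1/8)>T/n$.*

We shall give nature $n$ possible targets, and study the number of errors which it can still force with each of them. Showing a point lowers this number for the corresponding target. The algorithm may gamble with the decrease, using the noise, but on average it cannot undo it. We shall show that it must therefore keep a trace of too many of the points which it has seen.

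*Proof.* Put
$$\kappa=N/2,\quad h=\lceil\log_2T\rceil+1,\quad k=4M+10,\quad m=32kh,\quad\varepsilon=1/(4m).$$
We choose $C$ so that (6) implies
$$n\ge2^{15}m^2/\kappa. \tag{7}$$

*Step 1. The value functions.* Let $u_1,\dots,u_n$ be unit vectors with pairwise inner products at most $\kappa$ in absolute value. In *game $i$* we put $a^*=u_i/2$ and allow nature three kinds of moves:

* to show *item* $i$, that is, $u_i$, with a value $\pm1$ of mean $1/2$;
* to show an item $j\ne i$ with a value $\pm1$ of mean $\kappa$ or $-\kappa$, as it chooses;
* to *pass*, that is, to show $\varphi=0$ with the value 0.

These moves satisfy (1). A prediction $p\ge1/4$ is called an *alarm*. In game $i$ a *fault* is an alarm on an item $j\ne i$, or the absence of an alarm on item $i$. Every fault is an error larger than $1/8$.

Let $V_i(t,s)$ be the largest expected number of faults which nature can force in game $i$ at times $t+1,\dots,T$ if $s_t=s$. For $t\ge T$ put $V_i(t,s)=0$. Suppose, for a contradiction, that
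$$V_i(0,s_0)\le T/n\qquad\text{for all } i. \tag{8}$$

Fix $t\le T$ and $s=s_{t-1}$. Let $s^y$ be the next state when item $j$ is shown with the value $y=\pm1$. For $i\ne j$ write
$$V_i(t,s^y)-V_i(t-1,s)=-\alpha_i+y\beta_i .$$
Nature may choose either sign of the mean. So the definition of $V_i$ gives
$$\alpha_i\ge\kappa|\beta_i|+\mathbf 1[\text{alarm on }j]. \tag{9}$$
For a pass we use the same notation, with $\alpha_i\ge0$ and $\beta_i=0$.

For $i=j$ put $\Delta^y=V_j(t,s^y)-V_j(t-1,s)$. Then
$$\tfrac34\Delta^++\tfrac14\Delta^-\le-\mathbf 1[\text{no alarm on }j].$$
Hence the *drop* $c_j=\max_y(-\Delta^y)$, which depends on $t$ and $s$, satisfies
$$c_j\ge\mathbf 1[\text{no alarm on }j],\qquad|\Delta^\pm|\le3c_j. \tag{10}$$

*Step 2. An auxiliary process.* We feed the algorithm a random sequence, used only to study the functions $V_i$. It need not be legal in any of the games. Write $v_i(t)=V_i(t,s_t)$. Call item $i$ *calm at time $t$* if
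$$|v_i(t)-v_i(a)|\le\varepsilon(t-a)\qquad\text{for all }0\le a\le t.$$

At time $t\le T$, each item $j$ which is calm at time $t-1$ is shown with probability
$$\frac1{n\max(1,c_j)},$$
and its value is a fair random sign. With the remaining probability we pass. For $T<t\le2T$ nothing is shown, the state is unchanged, and $v_i(t)=0$. All expectations below refer to this process.

Fix $i$. By (10), the steps at which $i$ itself is shown contribute at most $3T/n$ to the expected total variation of $v_i$. At the other steps $v_i$ decreases by $\alpha_i$ on average. Since $v_i(T)=0$, (8) gives
$$\mathbb E\sum\alpha_i\le4T/n, \tag{11}$$
the sum being over those other steps. At such a step the mean absolute increment is $\max(\alpha_i,|\beta_i|)\le\alpha_i/\kappa$, by (9). Therefore
$$\mathbb E\sum_t|v_i(t)-v_i(t-1)|\le\frac{8T}{\kappa n}.$$

The number of times $t\le2T$ at which $i$ is not calm is at most $1/\varepsilon$ times this total variation. To see this, take the last such time $t$ and a time $a<t$ which witnesses it. Then repeat among the times $\le a$. We obtain disjoint intervals $(a,t]$ covering all these times, and on each of them the variation exceeds $\varepsilon(t-a)$.

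Let $q_t$ be the fraction of items which are not calm at time $t$. By (7),
$$\mathbb E\sum_{t=0}^{2T}q_t\le\frac{32mT}{\kappa n}\le\frac{T}{1024m}. \tag{12}$$

Call $j$ *eligible* at step $t\le T$ if it is calm at time $t-1$ and $c_j\ge1$. A calm item with $c_j<1$ is shown with probability $1/n$. By (10) it causes an alarm, and then (9) gives $\alpha_i\ge1$ for the other $n-1$ items. By (11), the expected number of such steps is at most $8T/n$. Together with (12), this yields
$$\mathbb E\sum_{t=1}^T\frac{\#\{j\text{ eligible at step }t\}}{n}\ge T-\frac T{1024m}-\frac{8T}n\ge\frac T2. \tag{13}$$

*Step 3. Tokens.* For each eligible $j$, designate in advance one sign $y$ which attains the drop $c_j$. If $j$ is shown at time $t$ with this sign, a *token* is born on $j$, with capital $w(t)=mc_j$. The token is *alive* as long as its capital is at least 1. It dies for good when the capital first falls below 1.

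A token alive at time $u$ pays 1 and then bets on the next sign $y$:
$$w(u+1)=w(u)-1-y\,\operatorname{sgn}(\beta_j)\min\{w(u)-1,\ m|\beta_j|\}.$$
Here $\beta_j$ belongs to step $u+1$. If no item is shown, there is no bet.

We claim that whenever the token is alive,
$$u-t+1\le w(u)+u-t\le m\bigl(v_j(t-1)-v_j(u)\bigr). \tag{14}$$
The first inequality is the definition of being alive. The second is an equality at $u=t$.

Suppose that (14) holds at time $u$. Then $j$ is not calm at time $u$, since $1/m>\varepsilon$. So $j$ is not shown at step $u+1$, and $\beta_j$ is defined. The right side of (14) changes by $m(\alpha_j-y\beta_j)\ge-my\beta_j$. If the stake is $m|\beta_j|$, the middle term changes by exactly $-my\beta_j$. If the stake is smaller, then either the token wins less than $m|\beta_j|$, or it loses everything and dies. This proves the claim.

By calmness and (8), $v_j(t-1)\le T/n+\varepsilon T\le T/m$. So (14) shows that the number $\ell$ of times at which the token is alive is at most $T$. In particular tokens are alive only at times $1\le u<2T$.

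The bets are fair, so $w(u)+u-t$ is a martingale up to the death of the token. At death $0\le w<1$. Optional stopping gives
$$mc_j-1\le\mathbb E[\,\ell\mid\text{history up to the birth}\,]\le mc_j. \tag{15}$$

Let $Z_u$ be the number of tokens alive at time $u$. An eligible $j$ receives a token with probability $1/(2nc_j)$, and $mc_j-1\ge mc_j/2$. Hence (13) and (15) give
$$\mathbb E\sum_uZ_u\ge\frac{mT}8. \tag{16}$$

*Step 4. Tokens seldom gather in a fixed small set.* For a fixed set $A$ of items, let $Z_u(A)$ be the number of tokens on $A$ alive at time $u$. We claim that for all $r\ge1$
$$\mathbb E\sum_u\binom{Z_u(A)}r\le T\Bigl(\frac{m|A|}{2n}\Bigr)^r. \tag{17}$$

Consider $r$ tokens on $A$ which are alive together, and let the youngest be born at time $t$. The other $r-1$ were alive at time $t-1$. The number of times at which all $r$ are alive is at most the lifetime of the youngest.

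Let $L_t$ be the lifetime of the token born on $A$ at time $t$, or 0 if there is none. We have shown that
$$\sum_u\binom{Z_u(A)}r\le\sum_{t=1}^T\binom{Z_{t-1}(A)}{r-1}L_t .$$
By (15), the mean of $L_t$ given the history up to time $t-1$ is at most $m|A|/(2n)$. So (17) follows by induction on $r$. No independence of the lifetimes is needed.

Taking for $A$ the set of all items and $r=1,2$, we also get
$$\mathbb E\sum_uZ_u^2\le m^2T. \tag{18}$$

*Step 5. Small memory makes them gather.* For $0\le a<u<2T$ and states $s,s'$, put
$$A(a,u,s,s')=\{i:\ V_i(a,s)-V_i(u,s')>\varepsilon(u-a)\}.$$
Let $\mathcal A$ be the family of those sets of this form which have at most $n/m$ elements. This family is not random, and
$$|\mathcal A|\le(2T)^24^M\le2^{4M}.$$
This is the only place where the bound on memory is used.

Call a time $u\in[1,2T)$ *bad* if $q_u>1/m$, or if $Z_u(A)\ge k$ for some $A\in\mathcal A$. By (12), and by (17) with $r=k$, the expected number of bad times is at most
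$$\frac T{1024}+2^{4M}\,T\,2^{-k}=\frac T{512}. \tag{19}$$

Consider a token on $j$, born at time $t$ and alive at time $u$. Put $\tau=u-t+1\le T$. Choose $l\in\{0,\dots,h-1\}$ with $\tau\le2^l<2\tau$, and put $a=\max(0,u-2^l)$. Then $0\le t-1-a<\tau$. Since $j$ was calm at time $t-1$, (14) gives
$$v_j(a)-v_j(u)\ge\tau/m-\varepsilon\tau=3\varepsilon\tau>\varepsilon(u-a).$$
Thus $j\in A(a,u,s_a,s_u)$.

So all tokens alive at time $u$ lie on $h$ sets of this form, one for each $l$. The items of these sets are not calm at time $u$. If $u$ is not bad, the sets therefore belong to $\mathcal A$, and $Z_u\le kh=m/32$.

For the bad times we use the Cauchy–Schwarz inequality with (18) and (19). Altogether
$$\mathbb E\sum_uZ_u\le2T\cdot\frac m{32}+\sqrt{m^2T\cdot\frac T{512}}<\frac{mT}8 .$$
This contradicts (16). Hence (8) is false. ∎

**5.2. COMMENTS.** 1. The function to be learned need not depend on time. In the notation of [14], let $X$ contain two points $(j,\pm)$ with $\varphi(j,\pm)=u_j$ for each item, and one point for the pass. Put $f(j,\pm)=\pm\kappa$ for $j\ne i$ and $f(i,\pm)=1/2$. Nature then adapts only the order of the points.

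2. Random signs with a small adversarial bias are the sources of Santha and Vazirani [16]. Adversaries who know the state or the current strategy of an algorithm with small memory are studied in [1] and [15]. Here the bias enters only through (9). It turns a bound on the expected decrease of $v_i$ into a bound on its total variation.

3. PROBLEM. Theorems 3.3 and 5.1 place the frequency of large errors between about $M^{-2}$ and about $M^{-1}$. What is the right exponent?

## 6. Probabilistic Algorithms

Hidden coins prevent nature from knowing the state, so Theorem 5.1 does not apply to them. They do not remove the exponential barrier, however. The information estimate in the following proof is that of Shamir's hide-and-seek problem [17].

**6.1. THEOREM.** *Let $n$ be a positive integer with $n\le\min\{\sqrt{MT},\ \nu(d,N)\}$. Every probabilistic algorithm with $M$ bits has*
$$K(1/8)\ge\frac14\Bigl\lfloor\frac n{16M}\Bigr\rfloor .$$
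*This holds even if the order of the points is fixed in advance and the values are independent.*

*Proof.* Put $R=\lfloor n/(16M)\rfloor$. We may assume that $R\ge1$. Nature shows $u_1,\dots,u_n$ in this order $R$ times and then passes. This is possible since $Rn\le T$.

Under $\mathbb P_i$ we have $a^*=u_i/2$, and the values are independent signs, of mean $1/2$ on item $i$ and of mean 0 on the other items. Under $\mathbb P_0$ all signs are fair.

Fix the coins of the algorithm and its state at the beginning of a round. Let $s'$ be its state at the end of the round, and put $\mu_i(s')=\mathbb E_0[y^{(i)}\mid s']$, where $y^{(i)}$ is the value of item $i$ in this round. Then
$$\mathbb P_i(s')=\mathbb P_0(s')\bigl(1+\mu_i(s')/2\bigr).$$
We have $\mathbb E_0\mu_i=0$, and $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$. So the Kullback–Leibler divergence $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)$ of the laws of $s'$ is at most $\mathbb E_0\mu_i^2/4$. By Pinsker's inequality and the independence of the signs,
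$$\tfrac12\sum_i\mathbb E_0\mu_i^2\le\sum_iI(y^{(i)};s')\le H(s')\le M.$$

Now let $\Pi$ consist of the coins and the states at the ends of all rounds. By the chain rule, the $n$ divergences of the laws of $\Pi$ sum to at most $RM/2\le n/32$. Hence there are two items $j<i$ whose divergences are at most $1/8$. By Pinsker's inequality, the laws of $\Pi$ under $\mathbb P_i$ and $\mathbb P_j$ are each within total variation distance $1/4$ of its law under $\mathbb P_0$.

The prediction on item $j$ in a given round depends only on the coins, the state at the beginning of the round, and the values of items $1,\dots,j-1$ in that round. These values are fresh fair signs under both measures. Therefore
$$\mathbb P_i(\text{alarm on }j)+\mathbb P_j(\text{no alarm on }j)\ge\tfrac12 .$$
Each of these events is an error larger than $1/8$ under its own measure. Sum over the $R$ rounds. ∎

## 7. The Price of a Small Factor

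We can now say what a given Lebesgue constant costs.

**7.1. COROLLARY.** *Let $40\le\Lambda\le\sqrt d$ and put $E=\lfloor\exp(d/(1024\Lambda^2))\rfloor$.*

(i) *For all $N$ and $T$ there is a deterministic algorithm for which the memory and $K(\Lambda N)$ are both at most $P\exp(Cd\Lambda^{-2}\log\Lambda)$.*

(ii) *If $N=1/(8\Lambda)$ and $T\ge E^2$, every probabilistic algorithm with $M$ bits satisfies*
$$M\,(K(\Lambda N)+1)\ge E/64 .$$

(iii) *If $N=1/(8\Lambda)$, $M\ge\log_24T$ and $C\Lambda(M\log T)^2\le E$, every deterministic algorithm with $M$ bits satisfies*
$$K(\Lambda N)\ge\frac{T}{C\Lambda(M\log T)^2}.$$

*Proof.* For (i), use Theorem 4.1 with $k=\lceil1600d/\Lambda^2\rceil\le d$. Then $D\le\Lambda^{2k}$ and $k\le1601d/\Lambda^2$. Parts (ii) and (iii) follow from (2) and Theorems 6.1 and 5.1 respectively. ∎

Call a function $\Lambda(d)\ge38$ *attainable* if, for all $d$, $N$ and $T$, there is a probabilistic algorithm whose memory and $K(\Lambda(d)N)$ are bounded by one polynomial in $d$, $1/N$ and $\log T$.

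**7.2. COROLLARY.** (i) *$\Lambda(d)$ is attainable if and only if*
$$\liminf_{d\to\infty}\Lambda(d)/\sqrt d>0 .$$
*In that case it is attained by deterministic algorithms.*

(ii) *Let $b\ge1$ be an integer, $r=4b+1$ and $N=4r/\sqrt d$, and let $d$ be large enough in terms of $b$. For every $T$ with $2\le T\le2^{d^b-2}$, every deterministic algorithm with $d^b$ bits satisfies*
$$K\Bigl(\frac{\sqrt d}{32r}\,N\Bigr)\ge\frac T{d^{\,r}} .$$

*Proof.* For (ii), put $n=\lfloor(d/4)^r\rfloor$. By (3), $n\le\nu(d,N)$. The left side of (6) is $O(d^{4b+1/2})$, so Theorem 5.1 applies. Also $\sqrt d\,N/(32r)=1/8$.

For (i), suppose first that the lower limit is positive. For large $d$ apply Theorem 4.1 with a sufficiently large constant $k$. For the finitely many other $d$ take $k=d$.

Conversely, suppose that $\Lambda(d)$ is attainable. Take $r$, $N$ and $n$ as in (ii), and $T=n^2$. If $b$ is a sufficiently large constant, the given polynomial is at most $d^b$ for all large $d$. Theorem 6.1 with $M=d^b$ gives $K(1/8)>d^b$ for all large $d$. Hence $\Lambda(d)N>1/8$, that is, $\Lambda(d)>\sqrt d/(32r)$. ∎

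**7.3. COMMENTS.** 1. Neither difficulty is expensive alone. Nonlinearity without noise is handled by Theorem 4.1 of [14]. Noise without nonlinearity is handled by $(A_2)$ with $k=1$, since $N$ may then be chosen as small as we please. The exponential cost comes from their combination.

2. Corollary 7.2(ii) applies to every deterministic algorithm which stores polynomially many numbers to polynomially many digits, however it updates them. This includes the small-step rule of [14, Comment 4.2.9] and recursive least squares, carried out at such precision. It does not contradict the biological conjecture of [14]. It shows that, in the presence of noise, a guarantee of a constant factor for such an algorithm needs further assumptions, for instance on the features, the noise or the order of the points.

3. PROBLEM. Is the factor $\log\Lambda$ in 7.1(i) necessary? The same logarithm separates (2) from Alon's upper bound [2] on the number of nearly orthogonal vectors.

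4. PROBLEM. For a constant $\Lambda$ and polynomial memory, how far can the bound $\sqrt{T/M}$ of Theorem 6.1 be raised for probabilistic algorithms?
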